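# The Sample Complexity of Teaching Q-Learning without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who controls the rewards of a Q-learner steers it by temporarily teaching wrong actions, and must later undo those lessons. In the episodic model of Zhang et al. (2021), the reset makes the undoing cheap. We ask what teaching costs when there is no reset. Consider a communicating MDP with $S$ states, $A$ actions, diameter $D$ and minimum transition probability $p$, and an $\epsilon$-greedy learner. We show that every policy can be taught by rewards alone, even when $\epsilon=0$. Over a wide range of parameters, the teaching dimension is
$$\Big[p\Big(\frac{\epsilon}{A-1}+\frac1S\Big)\Big]^{-(1+o(1))D}.$$
Thus, in the worst case, an omniscient teacher's ability to navigate is worth only an extra exploration rate of about $1/S$. A greedy learner is the easiest to teach with resets. Without them it is the hardest, and the dependence on $S$ rises from at most linear to $S^{(1+o(1))D}$. If the teacher can also choose among the possible next states, the teaching dimension of a greedy learner is only $\Theta(SAD)$.

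## 1 Introduction

In teaching-by-reinforcement, a teacher uses rewards to bring a learning agent to a target policy. Zhang et al. (2021) introduced the teaching dimension (TDim) of this problem for Q-learning in episodic MDPs. Their algorithm, NavTeach, teaches a temporary route from the start state to a distant state and teaches the target action there. It then dismantles the route from the far end. Progress is never lost, because an agent that strays into finished territory is returned to the start for free.

Many learners are never reset. A household robot or a deployed recommender lives through a single trajectory. To lead such an agent out of a finished region, the teacher has to spoil the policy there. Repairing the damage takes another visit, after which the agent must be led out again. It is not clear that this process can end. The teacher could wait for exploration to do the navigating, but that guarantee diverges as $\epsilon\to0$.

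We determine the price of removing the reset. Write $\beta=\epsilon/(A-1)$ for the probability of each non-greedy action. Our contributions, summarized in Table 1, are:

1. We give a reward-only algorithm that teaches any policy in any communicating MDP, including to a learner that never explores.
2. We prove a lower bound with the same leading exponent. It shows that resets can save a superpolynomial factor and that, without resets, exploration helps the teacher.
3. For a teacher who selects transitions, we find the TDim up to a constant when $\epsilon=0$, and up to polynomial factors for fixed $\epsilon>0$.

**Table 1: TDim with and without resets.** Here $H$ is the episode length. Parameter ranges are given in the theorems.

| Teacher | Level 3, $\epsilon=0$ | Level 3, fixed $\epsilon>0$ | Level 4 |
|---|---|---|---|
| With resets (Zhang et al. 2021) | $O(SAH)$ | $O(SAH(1-\epsilon)^{-D})$ | $O(SAH[p(1-\epsilon)]^{-D})$ |
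| Without resets (this paper) | $\Theta(SAD)$ | $\beta^{-D}$, up to polynomial factors | $[p(\beta+1/S)]^{-(1+o(1))D}$ |

## 2 Related Work

**Machine Teaching.** Teaching dimension originates in concept learning (Goldman and Kearns 1995). Walsh and Goschin (2012) studied teachers who demonstrate inside an MDP. The closest work to ours is Zhang et al. (2021), from which we take the protocol, the teacher levels and the definition of TDim. Our hard instances borrow the "neck" of their peacock MDP. Chuang et al. (2020) observed that only the action rankings matter to an omniscient teacher, and described the need to undo navigation in a four-state task.

**Reward Poisoning.** Zhang et al. (2020) force a policy on an episodic Q-learner. Their bound contains a factor $(A/\epsilon)^k$ for $k$ target states. Rakhsha et al. (2020) work without episodes, but assume that every policy visits every state, which removes the conflict studied here. Learning without resets, in the absence of a teacher, has its own literature (Jaksch et al. 2010; Eysenbach et al. 2018). We know of no earlier TDim bounds for general communicating MDPs without resets.

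**Walks with Local Memory.** A greedy Q-learner resembles a rotor walk, whose reachability problem was studied by Tóthmérész (2021). It differs from the controlled walks of Haslegrave et al. (2020) because the controller must commit one visit in advance. We use three classical ideas: ordering by time of next use (Belady 1966), sampling the next exit from a state in advance (Diaconis and Fulton 1991; Wilson 1996), and exponential drift bounds (Hajek 1982).

## 3 Problem Definitions

**Environment.** The MDP has at most $S$ states, $A\ge2$ actions, and transition kernel $P$. Its support graph has an edge $s\to s'$ whenever $P(s'\mid s,a)>0$ for some $a$.

**Definition 1.** The *diameter* is the largest distance from one state to another in the support graph. The *minimum transition probability* $p_{\min}$ is the smallest nonzero entry of $P$.

**RL agent.** The agent plays its greedy action with probability $1-\epsilon$ and each other action with probability $\beta$. Throughout, $0\le\epsilon\le1/4$. It updates by
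$$Q_{t+1}(s_t,a_t)=(1-\alpha)Q_t(s_t,a_t)+\alpha\big(r_t+\gamma\max_aQ_t(s_{t+1},a)\big),\qquad \alpha\in(0,1].$$
We assume that no row of $Q_0$ has ties. Our algorithms create none.

**Teacher.** The teacher knows the MDP, the agent and the current table, and has a target policy $\pi^\dagger$. A state $s$ is *taught* if $\pi^\dagger(s)$ is the unique maximizer of $Q_t(s,\cdot)$.

> **Algorithm 1: Teaching Protocol without Resets**
>
> While some state is untaught:
> 1. The agent chooses $a_t$ at $s_t$.
> 2. A **Level 3** teacher picks $s_{t+1}$ in the support of $P(\cdot\mid s_t,a_t)$. At **Level 4**, $s_{t+1}$ is sampled from this distribution.
> 3. Having seen $s_{t+1}$, the teacher picks $r_t\in\mathbb R$, and the agent updates.

A suitable reward gives $Q_{t+1}(s_t,a_t)$ any real value. So the teacher can move the action just played to any place in the ranking at $s_t$, and can change nothing else.

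**Definition 2.** The *minimum expected teaching length* (METaL) of an instance is the infimum of the expected duration of Algorithm 1 over randomized, history-dependent teachers. $\mathrm{TDim}_3$ is the supremum of the Level 3 METaL over MDPs of diameter at most $D$, start states, initial tables and targets. $\mathrm{TDim}_4$ is defined likewise at Level 4, with the further condition $p_{\min}\ge p$.

Zhang et al. (2021) only need to rank the played action first, rank it last, or leave it in place. Without resets those moves do not suffice. Take two states where $a_1,a_2$ are self-loops and $a_3$ switches state. Let both rankings be $a_1>a_2>a_3$, with $\epsilon=0$ and $\pi^\dagger\equiv a_2$. The three moves preserve the cyclic order of the actions. The unoccupied state therefore always has $a_3$ or $a_1$ on top, and teaching never ends.

## 4 Teaching without MDP Constraints

The Level 1 and Level 2 teachers of Zhang et al. (2021) may put the agent in any state at any step, and the Level 1 teacher may also override its action. Resets play no role for them, so the values $S$ and $S(A-1)$ obtained there are unchanged.

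## 5 Teaching subject to MDP Constraints

### 5.1 Level 3 Teacher

When $\epsilon=0$, a Level 3 teacher can foresee the whole trajectory and use each row of the table as a schedule.

**Lemma 1.** *Let $\epsilon=0$ and fix a state $s$. Let $b_1,\dots,b_{n+1}$ be actions such that each $b_j$ is preceded by every action that outranks it in $Q_0(s,\cdot)$. The teacher can make the agent play $b_1,\dots,b_n$ on its first $n$ steps at $s$, and leave $b_{n+1}$ ranked first.*

*Proof.* Append all $A$ actions to the sequence, in their initial order. For $j\le n+1$, let $R_j$ rank the actions by their first occurrence at or after position $j$. By hypothesis, $R_1$ is the initial ranking. The ranking $R_j$ has $b_j$ first, and $R_{j+1}$ arises from it by moving only $b_j$. The teacher makes this move on the $j$-th step at $s$. ∎

**Theorem 2.** *For $\epsilon=0$, $\mathrm{TDim}_3\le S(A-1)(D+1)$. If $2\le D\le S/2$, then $\mathrm{TDim}_3=\Theta(SAD)$.*

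*Proof.* For the lower bound, take a directed path of $D-1$ states. Its last state can lead to any of $S-D+1$ tail states, and each tail state leads back to its first state. All actions have the same transitions, and the diameter is $D$. Rank the target last at every tail state. Each of the other $A-1$ actions must then be played there, and successive visits to the tail are $D$ steps apart. This takes $\Omega(SAD)$ steps.

For the upper bound, we plan a walk in advance. Call an action *available* at $s$ once the walk has played, at $s$, every action that outranks it in $Q_0$. While some state $z$ has $\pi^\dagger(z)$ unavailable, follow a shortest path towards $z$. Stop at $z$, or earlier if the next action on the path is unavailable. At the stopping state, play the unplayed action that is highest in $Q_0$.

This action is available. It is not the lowest in its row, because some action there is unavailable. So there are at most $S(A-1)$ iterations, each of at most $D+1$ steps. At each state, Lemma 1 applies to the planned actions followed by the target action. ∎

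Any fixed amount of exploration destroys this foresight.

**Theorem 3.** *Fix $A$ and $\epsilon>0$. There is a constant $C=C(A,\epsilon)$ such that, for $D\ge2$ and $S\ge D^C$,*
$$\mathrm{TDim}_3\ge D^{-C}\beta^{-D}.$$
*This holds already for deterministic MDPs.*

**Theorem 4.** *For all parameters,*
$$\mathrm{TDim}_3\le12S^2A^2D\Big(\beta+\frac1{8S}\Big)^{-D}.$$

For fixed $\epsilon>0$, the best teacher is therefore within a polynomial factor of waiting for the agent to follow a path by accident. Both theorems are proved in the appendices, together with their Level 4 counterparts.

### 5.2 Level 4 Teacher

At Level 4 the transitions are unpredictable even when the agent is greedy. Our main result is the following lower bound.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $p\le1/2$, and put*
$$\Gamma=D\log_2(S/p),\qquad h=\lfloor D-2\log_AS-C\log_2\Gamma\rfloor .$$
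*If $h\ge1$ and $S\ge C\Gamma^3$, then*
$$\mathrm{TDim}_4\ge\frac1{11}\Big[p\Big(\beta+\frac{C\Gamma^3}S\Big)\Big]^{-h}.$$

The proof, in Appendix A, uses a "snakes-and-ladders" MDP. A ladder is slow to climb under the target policy. The teacher can speed up the climb by leaving a wrong action on a rung, which is a bet that the agent will return to that rung. Occasionally the agent reaches the top first and the bet is lost. We show that no fast strategy avoids this risk. We then chain enough ladders together that a typical trip to repair one part of the MDP spoils another.

The matching algorithm, BetTeach, places such bets rarely. It leaves a navigation action on top with probability $1/(4S)$. The agent then moves as though it explored in a useful direction at a rate of order $1/S$. At any stopping time, the expected number of outstanding bets is at most $1/4$. Appendix B gives the algorithm and its analysis.

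**Theorem 6.** *For all parameters, including $\epsilon=0$,*
$$\mathrm{TDim}_4\le12S^2A^2D\Big[p\Big(\beta+\frac1{8S}\Big)\Big]^{-D}.$$

**Corollary 7.** *Let $S\to\infty$, with $A\le S$, $1/S\le p\le1/2$, $D=S^{o(1)}$ and $D/(\log_AS+\log\log S)\to\infty$. Then, uniformly in $\epsilon\in[0,1/4]$,*
$$\mathrm{TDim}_4=\big[p(\beta+1/S)\big]^{-(1+o(1))D}.$$
*In particular, a greedy learner has $\mathrm{TDim}_4=(S/p)^{(1+o(1))D}$.*

*Proof.* Put $B=1/[p(\beta+1/S)]$. Since $\beta\le1/(2A)$, we have $B\ge A$. Hence $\log(S^2A^2D)=o(D\log B)$. Also $\Gamma=S^{o(1)}$ and $h=(1-o(1))D$.

Now replace $1/S$ in $B$ by $1/(8S)$ or by $C\Gamma^3/S$. If $\beta\ge S^{-1/2}$, this changes $\log B$ by $o(1)$. Otherwise it changes $\log B$ by $o(\log S)$, while $B\ge\sqrt S$. In both cases the change is $o(\log B)$, so Theorems 5 and 6 give the claim. ∎

## 6 Sample Efficiencies with and without Resets

The separation appears even with two actions and fair coin flips.

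**Corollary 8.** *Let $A=2$, $p=1/2$ and $D=\lceil3\log_2S\rceil$. Without resets, $\mathrm{TDim}_4$ is polynomial in $S$ for each fixed $\epsilon>0$, and is $S^{\Theta(\log S)}$ for $\epsilon=0$.*

*Proof.* Apply Theorem 6, and Theorem 5 with $h=\log_2S-O(\log\log S)$. ∎

For comparison, Zhang et al. (2021) teach with episodes of length $H\ge D$ in $O(SAH[p(1-\epsilon)]^{-D})$ expected steps. If the same MDPs are reset every $D+1$ steps, that bound is polynomial for every $\epsilon\le1/4$, including zero.

## 7 Conclusion and Discussions

A Q-learner can be taught any policy without resets, but the cost has a different form.

1. **Exploration substitutes for resets.** In episodic teaching, exploration knocks the agent off its route. Without resets, it also moves the agent through taught states without spoiling them. At Level 4 the second effect dominates in the worst case.
2. **The cost comes from uncertainty about last visits.** A teacher who can foresee the trajectory needs only $O(SAD)$ steps. One who cannot must risk a lasting error whenever it steers.
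3. **Some regimes remain open.** Corollary 7 determines the leading exponent but not the lower-order factors, and it does not cover constant $D$ or $D=S^{\Omega(1)}$. At Level 3, we have not located the transition between Theorems 2 and 3 when $\epsilon$ tends to zero as $S$ grows.

## References

- Belady, L. A. 1966. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal* 5.
- Chuang, Y.-S.; Zhang, X.; Ma, Y.; Ho, M. K.; Austerweil, J. L.; and Zhu, X. 2020. Using machine teaching to investigate human assumptions when teaching reinforcement learners. arXiv:2009.02476.
- Diaconis, P.; and Fulton, W. 1991. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49.
- Eysenbach, B.; Gu, S.; Ibarz, J.; and Levine, S. 2018. Leave no trace: Learning to reset for safe and autonomous reinforcement learning. *ICLR*.
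- Goldman, S.; and Kearns, M. 1995. On the complexity of teaching. *JCSS* 50.
- Hajek, B. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.
- Haslegrave, J.; Sauerwald, T.; and Sylvester, J. 2020. Time dependent biased random walks. arXiv:2006.02475.
- Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- Rakhsha, A.; Radanovic, G.; Devidze, R.; Zhu, X.; and Singla, A. 2020. Policy teaching in reinforcement learning via environment poisoning attacks. arXiv:2011.10824.
- Tóthmérész, L. 2021. Rotor-routing reachability is easy, chip-firing reachability is hard. arXiv:2102.11970.
- Walsh, T. J.; and Goschin, S. 2012. Dynamic teaching in sequential decision making environments. *UAI*.
- Wilson, D. B. 1996. Generating random spanning trees more quickly than the cover time. *STOC*.
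- Zhang, X.; Bharti, S. K.; Ma, Y.; Singla, A.; and Zhu, X. 2021. The sample complexity of teaching-by-reinforcement on Q-learning. *AAAI*. arXiv:2006.09324.
- Zhang, X.; Ma, Y.; Singla, A.; and Zhu, X. 2020. Adaptive reward-poisoning attacks against reinforcement learning. *ICML*. arXiv:2003.12613.

## Appendix A. Levels 3 and 4: Lower Bound Proofs

The target is $a_1$ everywhere, and $Q_0$ ranks $a_2$ first everywhere. Fix any teacher. For the analysis, let it continue arbitrarily after teaching ends. We repeatedly use the fact that the row of a state changes only when a step is taken there.

### A.1 Coins and Ladders

A *coin* is a state with two successors, heads and tails. The construction has two versions.

- **Fair version.** Every action gives each successor probability $1/2$. Put $\eta=1/2$ and let $p\le1/2$.
- **Deterministic version** (for $\epsilon>0$). Action $a_2$ gives heads and all other actions give tails. Put $\eta=\beta$ and $p=1$.

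Given any history, each outcome has probability at least $\eta$. Heads has probability exactly $\eta$ if the coin is fair or taught.

A *ladder* has stages $0,\dots,h-1$ and leads to a top $v_h$. Stage $i$ consists of a rung $v_i$ and coins $c_{i,1},\dots,c_{i,\ell}$, where $\ell\ge1$.

- At $v_i$, action $a_2$ *jumps* to $v_{i+1}$ with probability $p$ and otherwise leads to $c_{i,1}$. All other actions lead to $c_{i,1}$.
- At $c_{i,j}$, heads leads to $c_{i,j+1}$, where $c_{i,\ell+1}$ means $v_{i+1}$. Tails leads to $v_0$, and we call this a *fall*.

Define
$$q=\eta^\ell,\qquad m=p/q,\qquad u=\beta p+(1-\beta p)q,\qquad T=u^{-h}/2 .$$
We assume that $\ell$ is large enough that $m\ge1$.

**Lemma 9.** *Suppose the agent is at $v_0$ and every rung and coin of the ladder is taught. Let $\tau$ be the number of steps until it reaches $v_h$. With probability at least $1/(8hm)$, either $\tau>T$ or some rung or coin is untaught at time $\tau$.*

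*Proof.* Call a stage *marked* if its rung is untaught or, in the deterministic version only, one of its coins is untaught. The agent *clears* stage $i$ if it goes from $v_i$ to $v_{i+1}$ without falling. Every action has probability at least $\beta$, so given any history, a stage is cleared with probability at least $u$. If the stage is unmarked on arrival, the probability is exactly $u$. In particular, $\mathbb E\tau<\infty$.

An *ascent* starts at each visit to $v_0$ and ends with a fall or at $v_h$. Let $B_i$ be the event that $i$ is the highest marked stage at the start of the final ascent. Let $x$ be the probability that some rung or coin is untaught at time $\tau$. We claim that
$$\Pr(B_i)\le3mx.\tag{1}$$

Fix $i$ and put $w=u^{h-1-i}$. Among the steps taken at $v_i$ before time $\tau$:

- let $X$ count those at which $v_i$ is untaught before the update;
- let $Y$ count those at which $v_i$ is untaught after the update;
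- in the deterministic version, let $Z$ count those at which some coin of stage $i$ is untaught. In the fair version, set $Z=0$.

Since $v_i$ starts out taught, $X\le Y$.

On $B_i$, there is a visit to $v_i$ at which stage $i$ is marked and all higher stages are unmarked, and after which the agent never falls. From any visit, stage $i$ is cleared with probability at most $\min\{1,p+q\}$. This bound is trivial in the deterministic version, where $p=1$. Unmarked higher stages are then all cleared with probability exactly $w$. Summing over visits gives
$$\Pr(B_i)\le w\big((p+q)\,\mathbb EX+\mathbb EZ\big).\tag{2}$$

Now consider a step counted by $Y$. Condition on the whole history, including the next state and the teacher's reward. The agent is at $v_{i+1}$ or $c_{i,1}$, so it reaches $v_h$ without falling with probability at least $qw$. In that case $v_i$ is still untaught at time $\tau$. These events are disjoint for different steps, since each says that its step was the last one at $v_i$. Therefore
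$$x\ge qw\,\mathbb EY\ge qw\,\mathbb EX.\tag{3}$$

At a step counted by $Z$, the agent jumps with probability at least $\beta\ge q$, and then finishes without falling with probability at least $w$. The untaught coin is skipped and remains untaught. The same disjointness gives
$$x\ge qw\,\mathbb EZ.\tag{4}$$

The term $Z$ is present only when $p=1$, and then $1/q=m$. So (2)–(4) give $\Pr(B_i)\le(m+1)x+mx\le3mx$, which proves (1).

If $\tau\le T$ and no $B_i$ occurs, then one of the first $\lfloor T\rfloor$ ascents began with no marked stage and succeeded. This has probability at most $Tu^h=1/2$. Hence
$$\tfrac12\le\Pr(\tau>T)+3hmx.$$
Both $\Pr(\tau>T)$ and $x$ are at most the probability in the statement, and $1+3hm\le4hm$. ∎

### A.2 The Snakes-and-Ladders MDP

Put
$$L=\lceil24hm\rceil,\qquad K=\lceil\log_2(4T+4)\rceil .$$
Let $k$ and $d$ be the least positive integers with
$$L\beta^k\le\tfrac1{20},\qquad (K+1)(1-\eta)^d\le\tfrac14 .$$
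Put $N=2^d-1$. Since $\eta\le1/2$, we have $N\ge K$. The MDP has three parts.

**Lottery.** This is a complete binary tree of $N$ coins, with $2^d$ exits. Its root, the *hub*, is the start state. One exit leads to the root of the steering tree. The other $N$ exits lead to the first states of $N$ different tracks.

**Tracks.** A track consists of $L$ ladders in series. The top of each ladder is the first state of a *junction*, which is a path of $k$ states. In a junction, $a_2$ leads to the next junction state, or to the hub from the last one. Every other action leads to the bottom of the next ladder, or to the hub after the last ladder. The total number of track states is
$$S_0=NL\big(h(\ell+1)+k\big).$$

**Steering tree.** This is a complete $A$-ary tree of depth $g=\lceil\log_AS_0\rceil$, in which the action determines the child. Its $A^g$ exits are mapped onto the set of all track states.

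**Proposition 10.** *This MDP has at most $4S_0$ states and diameter at most $h+k+1+2d+2g$. Its METaL is at least $u^{-h}/4$ at Level 4, and also at Level 3 in the deterministic version.*

*Proof.* The lottery has $N\le S_0$ states, and the steering tree has at most $2A^{g-1}\le2S_0$. From a track state, the hub can be reached by at most one fall, $h$ jumps and $k$ junction steps. Every other state is within $d+g$ steps of a track. Every state can be reached from the hub within $d+g$ steps. This proves the size and diameter bounds. In the deterministic version Levels 3 and 4 coincide, so it remains to treat Level 4.

Divide time into *rounds* $j=0,1,\dots$, each starting at a visit to the hub. Every round is almost surely finite and enters exactly one track. Call a round *slow* if it lasts more than $T$ steps. Call a track *clean* if all its states are taught, and *dirty* otherwise. Let $n_j$ be the number of dirty tracks at the start of round $j$. Then $n_0=N$ and $n_{j+1}\ge n_j-1$.

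*A clean track is usually spoiled.* Suppose a round enters a clean track at its first state. Each junction state it visits is still taught on arrival. So the probability of playing $a_2$ all the way through some junction is at most $L\beta^k\le1/20$. Otherwise the agent passes all $L$ ladders.

Each ladder is fully taught when it is entered, and is not revisited in that round once it has been left. By Lemma 9, applied conditionally to each ladder in turn, the probability that all $L$ are passed within $T$ steps each and left fully taught is at most
$$\Big(1-\frac1{8hm}\Big)^L\le e^{-3}<\frac1{20}.$$
So with probability at least $9/10$, the round is slow or the track ends it dirty.

*The last dirty tracks are hard to remove.* Let $W_j=2^{-n_j}$ if no round before $j$ is slow, and $W_j=0$ otherwise. Always $W_{j+1}\le2W_j$.

Condition on the history at the start of round $j$, and suppose $n_j\le K$. Each lottery exit has probability at most $(1-\eta)^d$. At most $K+1$ exits lead to a dirty track or to the steering tree. Thus, with probability at least $3/4$, the agent enters a clean track at its first state. It follows that $W_{j+1}\le W_j/2$ with probability at least $\frac34\cdot\frac9{10}>\frac23$. The conditional expectation of $W_{j+1}$ is therefore at most
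$$\tfrac23\cdot\tfrac12W_j+\tfrac13\cdot2W_j=W_j.$$
If instead $n_j>K$, then $W_{j+1}\le2^{-K}$. Hence $W_j-j2^{-K}$ is a supermartingale.

Suppose teaching ends within $T$ steps, with its last step in round $j$. Then $j\le T$, no earlier round is slow, and $n_j\le1$. So $W_j\ge1/2$. Stop the supermartingale at the first index with $W_j\ge1/2$, or at $\lfloor T\rfloor$ if that comes sooner. Optional stopping gives
$$\Pr(\text{teaching ends within }T\text{ steps})\le2\big(2^{-N}+T2^{-K}\big)\le2(T+1)2^{-K}\le\tfrac12 .$$
The expected teaching length is therefore at least $T/2=u^{-h}/4$. ∎

### A.3 Choice of Parameters

**Proof of Theorem 3.** Use the deterministic version. Implied constants here depend on $A$ and $\epsilon$. Take the least $\ell$ with $\beta^\ell\le\beta/D$. Then $m=O(D)$ and $\beta\le u\le(1+1/D)\beta$.

For any $h\le D$ we have $K=O(D)$ and $L=O(D^2)$. Hence $k,d=O(\log D)$, $S_0=D^{O(1)}$ and $g=O(\log D)$. For a suitable constant $C'$, the choice $h=D-\lceil C'\log D\rceil$ gives diameter at most $D$ and $D^{O(1)}$ states. Proposition 10 yields
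$$\mathrm{TDim}_3\ge\frac{\beta^{-h}}{4e}\ge D^{-C}\beta^{-D}$$
for large enough $C$. The finitely many $D$ with $h<1$ are covered by enlarging $C$, since $\mathrm{TDim}_3\ge1$. ∎

**Proof of Theorem 5.** Use the fair version, whose nonzero transition probabilities are all at least $p$. Put
$$m_0=\min\Big\{\frac S{C\Gamma^3},\frac D\beta\Big\}\ge1,$$
where $D/0=\infty$. Choose $\ell$ so that $m=p2^\ell\in(m_0,2m_0]$. Implied constants below are absolute and do not depend on $C\ge1$.

We have $u\ge q\ge p/(2S)$. So $h(\ell+1)$, $K$ and $N$ are $O(\Gamma)$, and $d=O(\log\Gamma)$. Also $L=O(Dm_0)$, so $L\beta=O(D^2)$. Since $\beta\le1/4$, this gives $k=O(\log\Gamma)$. Therefore
$$S_0=O(\Gamma^3m_0)=O(S/C).$$
For large $C$ we get $4S_0\le S$, and the diameter is at most $h+2\log_AS+O(\log\Gamma)\le D$. Finally,
$$u\le p\Big(\beta+\frac1{m_0}\Big)\le\Big(1+\frac1D\Big)\,p\Big(\beta+\frac{C\Gamma^3}S\Big).$$
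Since $(1+1/D)^h\le e$ and $4e<11$, Proposition 10 completes the proof. ∎

## Appendix B. Levels 3 and 4: Algorithm and Upper Bound Proofs

Put $\delta=1/(4S)$ and $\lambda=1-\epsilon-\beta=1-A\beta\ge1/2$. Write $b(s)$ for the highest-ranked non-target action at $s$ in the current table.

> **Algorithm 2: BetTeach**
>
> Repeat the following *phase* until every state is taught.
>
> Let $U$ be the set of states that are untaught at the start of the phase. For each $s\notin U$, fix an action $\nu(s)$ that has a possible successor closer to $U$. At Level 3, always select a possible successor closest to $U$.
>
> When the agent plays $a$ at $s$:
> 1. If $a$ is greedy, label the step *active* with probability $\lambda/(1-\epsilon)$. All other steps are *passive*.
> 2. If $s\in U$ and the step is active, move $a$ to last place. Any step at a state of $U$ ends the phase.
> 3. If $s\notin U$, the step is active and $\nu(s)\ne\pi^\dagger(s)$:
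>    - **Bet.** If $a\in\{\pi^\dagger(s),\nu(s)\}$, draw a fresh $\xi\sim\mathrm{Bernoulli}(\delta)$. Put $a$ first or second so that the ranking begins $b(s),\pi^\dagger(s)$ if $\xi=1$, and $\pi^\dagger(s),b(s)$ if $\xi=0$.
>    - **Discard.** Otherwise, move $a$ to last place.
> 4. In all remaining cases, leave the table unchanged.

Throughout a phase, the top two actions at each $s\notin U$ are $\pi^\dagger(s)$ and $b(s)$, in some order. This holds at the start and is preserved by bets and discards. An active step plays the first of the two, so either outcome of a bet can be realized. After a discard, $s$ is taught.

**Proof of Theorems 4 and 6.** At Level 3, set $p=1$. At either level, playing $\nu(s)$ then reduces the distance to $U$ with probability at least $p$. Put
$$\theta=p(\beta+\lambda\delta)\ge p\Big(\beta+\frac1{8S}\Big).$$
We analyze one phase, conditionally on everything before it.

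*Deferring the bets.* The probability of a passive step with any given action is $\beta$, and this includes the greedy action. So a step can equivalently be generated as follows. With probability $\lambda$ it is active and the greedy action is played. Otherwise it is passive and a uniformly random action is played. In this description, passive steps neither read nor change the table.

Call $s\notin U$ *pending* if its most recent active step in this phase was a bet. The draw $\xi$ of that bet affects only the order of the top two actions at $s$. It has no influence on the trajectory until the next active step at $s$. We may therefore postpone each draw until that step, or until the end of the phase if there is no such step. The conditional probabilities below refer to this deferred process. A state outside $U$ that is not pending is taught.

*Length of a phase.* Call a step *preparatory* if it is a discard or turns a non-pending state into a pending one.

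The relative order of the non-target actions at $s$ changes only through discards. Each discard moves a non-target action from above $\nu(s)$ to below it, and $\nu(s)$ is never discarded. So $s$ has at most $A-2$ discards and becomes pending at most $A-1$ times. A phase therefore contains fewer than $2SA$ preparatory steps.

We claim that at any $s\notin U$, the next step is preparatory or reduces the distance to $U$ with conditional probability at least $\theta$. A passive play of $\nu(s)$ contributes at least $\beta p$. Active steps contribute at least $\lambda\delta p$, as the following cases show.

- If $\nu(s)=\pi^\dagger(s)$, every active step plays $\nu(s)$.
- If $\nu(s)\ne\pi^\dagger(s)$ and $s$ is not pending, every active step is preparatory.
- If $s$ is pending, an active step plays $b(s)$ with probability $\delta$. Either $b(s)=\nu(s)$, or the step is a discard.

Consequently each block of $D$ steps contains a preparatory step or an arrival in $U$ with conditional probability at least $\theta^D$. The expected number of blocks until arrival is at most $2SA\theta^{-D}$. Including its final step, the phase has expected length at most $3SAD\theta^{-D}$.

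*Number of phases.* Let
$$\Phi=\sum_s\big|\{a:Q(s,a)>Q(s,\pi^\dagger(s))\}\big|.$$
Initially $\Phi\le S(A-1)$, and teaching is complete exactly when $\Phi=0$.

The final step of a phase is its only step in $U$. It is active with probability $\lambda\ge1/2$, and in that case it lowers $\Phi$ by one. Each state outside $U$ contributes zero to $\Phi$ at the start of the phase. At the end it contributes one if it is pending and its deferred draw equals $1$, and zero otherwise. These states add at most $\delta S=1/4$ in expectation.

So each phase lowers $\Phi$ by at least $1/4$ in conditional expectation. Since $\Phi\ge0$, the expected number of phases is at most $4SA$. The bound on the length of a phase holds conditionally on every history, so the expected teaching length is at most
$$4SA\cdot3SAD\,\theta^{-D}=12S^2A^2D\,\theta^{-D}.\qquad∎$$
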